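# A Short Proof of the Limit Theorem for Infinitely Imbalanced Multinomial Logistic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider multinomial logistic regression with several fixed minority samples and one majority class, represented by a distribution $F$ with weight $N$. Suppose that $F$ has all exponential moments and surrounds each minority mean. A theorem of Li, Adams, and Bellotti, extending one of Owen, states that as $N\to\infty$ each fitted slope tilts the mean of $F$ to the mean of the corresponding minority class. We give a short, self-contained proof under the same assumptions. By the score equations, the conclusion holds exactly at every $N$ for a reweighted distribution, which is within total variation distance $n/N$ of $F$, where $n$ is the total minority size. Two elementary inequalities then finish the proof. The argument needs no estimate of the intercepts and no limiting optimization problem, and it yields an explicit error bound.

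## 1. Introduction

When one class is far larger than another, logistic regression discards most of what is observed about the smaller class. Owen (2007) made this precise: under an overlap condition and a tail condition, the limiting slope depends on the minority sample through its mean alone. Li, Adams, and Bellotti (2022, Theorem 2) extended the result to several minority classes, as the basis for their method of splitting a rare class into pseudo-classes.

We know of two routes to results of this kind.

1. *Estimate the parameters in turn.* Show that the exponentiated intercepts are $O(1/N)$, use this in a likelihood comparison to bound the slopes, and pass to the limit in the score equations. This is the route of Owen (2007) and of Li, Adams, and Bellotti (2022).
2. *Take a limit of the likelihood.* Shift the intercept by $\log N$, obtain a Poisson process likelihood in the limit, and show that the maximizers converge. For the binary Poisson limit, see Warton and Shepherd (2010), Fithian and Hastie (2013), Sei (2013), and Barthelmé and Chopin (2015).

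This article takes a third route, which works at fixed $N$. We pool the data and weight each point by its fitted probability of belonging to the majority class. The theorem holds exactly for the resulting distribution, and that distribution is close to $F$ by a count of total mass.

The reweighted distribution is not new. For finite samples, it is the semiparametric estimate of the baseline distribution in case-control and density ratio models, where its moment-matching property is familiar (Anderson 1972; Prentice and Pyke 1979; Qin and Zhang 1997; Fokianos et al. 2001). Our contribution is the observation that this property, with the count of mass, gives both the slope bound and the imbalanced limit in a few lines. We have not found this argument in the literature.

Section 2 recalls the assumptions and the binary result, and Section 3 states the multinomial theorem. Section 4 describes the reweighting and compares it with earlier arguments. Section 5 discusses scope. Complete proofs are in Appendix A and rely on none of the cited results.

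## 2. Background

Throughout, $F$ is a probability distribution on $\mathbb R^p$ describing the majority class, and $\|\cdot\|$ is the Euclidean norm. The two assumptions are due to Owen (2007). The first excludes separation of the classes.

**Definition 1.** $F$ *surrounds* a point $\tilde x$ if there are $\epsilon,\delta>0$ such that $F\{x:\psi^T(x-\tilde x)\ge\epsilon\}>\delta$ for every unit vector $\psi$.

The second is the *tail condition*
$$\int e^{\beta^Tx}(1+\|x\|)\,dF(x)<\infty\quad\text{for all }\beta\in\mathbb R^p. \tag{1}$$
Since $e^{r\|x\|}\le\sum_{s\in\{-1,1\}^p}e^{rs^Tx}$, it implies that $\int e^{r\|x\|}dF<\infty$ for every $r>0$. We write
$$m(\beta)=\frac{\int x\,e^{\beta^Tx}\,dF(x)}{\int e^{\beta^Tx}\,dF(x)}$$
for the mean of $F$ after exponential tilting by $\beta$.

**Theorem 1** (Owen 2007, Theorem 8). *Fix a nonempty minority sample with mean $\bar x$, and suppose that $F$ satisfies (1) and surrounds $\bar x$. Let $\hat\beta$ be the slope of the binary logistic regression in which the majority class is represented by $F$ with weight $N$. Then $m(\hat\beta)\to\bar x$ as $N\to\infty$.*

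We do not use Theorem 1. It is the case $K=1$ of the result below.

## 3. Multinomial Logistic Regression Under Infinite Imbalance

Let there be $K\ge1$ minority classes. Class $k$ consists of $n_k\ge1$ fixed points $x_{1k},\dots,x_{n_kk}$ with mean $\bar x_k$, and $n=\sum_kn_k$. The model assigns the class probabilities
$$\pi_0(x)=\frac1{1+\sum_{j=1}^Ke^{\alpha_j+\beta_j^Tx}},\qquad \pi_k(x)=e^{\alpha_k+\beta_k^Tx}\,\pi_0(x),\quad k=1,\dots,K,$$
and the log-likelihood is
$$\ell(\alpha,\beta)=\sum_{k=1}^K\sum_{i=1}^{n_k}\log\pi_k(x_{ik})+N\int\log\pi_0\,dF. \tag{2}$$
This is Equation (7) of Li, Adams, and Bellotti (2022), except that they center the covariates at one class mean. Centering reparametrizes the intercepts and leaves the slopes unchanged.

If $F$ surrounds every $\bar x_k$, one pair $\epsilon>0$, $\delta\in(0,1)$ serves for all $K$ means. Thus
$$F\{x:\ b^T(x-\bar x_k)\ge\epsilon\|b\|\}>\delta\quad\text{for all }b\in\mathbb R^p\text{ and all }k, \tag{3}$$
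the case $b=0$ being trivial. Define the constants
$$B=\frac1\epsilon\log\frac2\delta,\qquad C_k=\int e^{2(B+1)\|x-\bar x_k\|}\,dF(x)+\max_{i,j}e^{2(B+1)\|x_{ij}-\bar x_k\|}.$$
They do not depend on $N$, and they are finite under (1).

**Theorem 2.** *Suppose that $F$ satisfies (1) and surrounds each of $\bar x_1,\dots,\bar x_K$. Then (2) has a unique maximizer $(\hat\alpha,\hat\beta)$ for every $N>0$, and for every $k$,*
$$\lim_{N\to\infty}\frac{\int x\,e^{\hat\beta_k^Tx}\,dF(x)}{\int e^{\hat\beta_k^Tx}\,dF(x)}=\bar x_k .$$
*More precisely, for $N\ge2n/\delta$,*
$$\|\hat\beta_k\|\le B\qquad\text{and}\qquad\|m(\hat\beta_k)-\bar x_k\|\le\frac2\delta\sqrt{\frac{C_k\,n}{N}}. \tag{4}$$

The limit is the theorem of Li, Adams, and Bellotti (2022). The bounds (4) are what our proof produces on the way to it. The behavior of the intercepts, which earlier proofs establish first, follows here as a consequence.

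**Corollary 1.** *Under the assumptions of Theorem 2, the following hold for every $k$.*

*(a) If $N\ge2n/\delta$, then $n_k/N\le e^{\hat\alpha_k+\hat\beta_k^T\bar x_k}\le2n_k/(N\delta)$.*

*(b) $m(\hat\beta_k)-\bar x_k=O(1/N)$ as $N\to\infty$.*

*(c) The equation $m(b)=\bar x_k$ has exactly one solution, and $\hat\beta_k$ converges to it. In particular, the limiting slope depends only on $F$ and $\bar x_k$.*

## 4. Reweighting for the Majority Class

### 4.1. Description of the Construction

Let $\Delta_x$ be the unit mass at $x$, and let $\hat\pi_0,\dots,\hat\pi_K$ be the fitted probabilities. Define the pooled measure $\nu$ and its reweighted version $G$ by
$$\nu=F+\frac1N\sum_{k=1}^K\sum_{i=1}^{n_k}\Delta_{x_{ik}},\qquad dG=\hat\pi_0\,d\nu. \tag{5}$$

The measure $\nu$ has mass $1+n/N$. Removing its *observed* minority part leaves $F$, and removing its *fitted* minority part leaves $G$. The intercept score equations say that both parts have mass $n/N$. Hence $F$ and $G$ differ by at most $n/N$ on every set, whatever the size of the fitted coefficients. The slope score equations say that tilting $G$ by $\hat\beta_k$ gives mean exactly $\bar x_k$.

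It follows that $G$ inherits the surrounding property from $F$. A tilt whose mean is a surrounded point cannot be large, so the slopes are bounded. We can then replace $G$ by $F$ at small cost.

### 4.2. Comparison With Earlier Proofs

On the first route of Section 1, the multinomial case is harder than the binary one because all classes share the denominator of $\pi_0$. The estimate for one class must therefore control the others. Li, Adams, and Bellotti (2022) use two lemmas for this, one for the intercepts and one for the slopes. Their Lemma 1 restricts an integral to an intersection of $K$ half-spaces and bounds its mass below by the surrounding constant. That step needs further justification, because Definition 1 concerns single half-spaces and the intersection lies in a hyperplane when the chosen slope is nonzero and equals another. In our proof the shared denominator is absorbed into $G$. Each class is then treated separately, with one half-space, and the argument is the same for every $K$.

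The second route can also be adapted to (2). One must identify the limit of the shifted likelihood and prove that this limit has a unique maximizer. One must then transfer convergence from the functions to their maximizers, for example by the convexity argument of Hjort and Pollard (1993), and differentiate the limit. None of these steps occurs here. After the score equations, we use only $e^t\le1+te^t$ and the Cauchy–Schwarz inequality.

We keep from Owen (2007) the use of the half-space in (3) to control the length of a slope. Zhang and Chen (2023) use the related principle that a very large baseline sample makes a density ratio model effectively parametric. They assume a correctly specified model in which the smaller sample also grows, whereas Theorem 2 concerns fixed, arbitrary minority points.

## 5. Discussion

The limit in Theorem 2 is an exact identity for $G$, perturbed by moving a mass of at most $n/N$. Since (4) holds at fixed $N$, it also applies when $F$ is the empirical distribution of $N$ majority observations. In that case (2) is the ordinary sample log-likelihood and (1) is automatic. One needs only that this empirical distribution satisfy (3) and that $N\ge2n/\delta$.

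The rate in Corollary 1(b) is for a fixed $F$ and does not include the error from sampling the majority class. For two classes, Goldman and Zhang (2022) study that error, and Glasserman and Li (2021) prove almost sure limits for a broad family of empirical loss functions. We do not address those extensions.

## Appendix A. Proofs

Assume the hypotheses of Theorem 2. With $\nu$ as in (5), the log-likelihood is
$$\ell(\alpha,\beta)=\sum_{k=1}^Kn_k(\alpha_k+\beta_k^T\bar x_k)-N\int\log\Big(1+\sum_{j=1}^Ke^{\alpha_j+\beta_j^Tx}\Big)d\nu(x). \tag{A1}$$
The integrand grows at most linearly in $x$, and its partial derivatives in the parameters are bounded by $1+\|x\|$. So $\ell$ is finite and continuous, and it may be differentiated under the integral sign.

We first check that the maximizer is well defined. Nothing else from this lemma is used in the proof of the limit.

**Lemma 1.** *For every $N>0$, $\ell$ has a unique maximizer.*

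*Proof.* Fix $k$ and put $a_k=\alpha_k+\beta_k^T\bar x_k$. Every term of (2) is nonpositive. Moreover, $\log\pi_k(x)\le\alpha_k+\beta_k^Tx$ and $\log\pi_0(x)\le-(\alpha_k+\beta_k^Tx)$. Summing the first inequality over class $k$, and integrating the second over the set in (3) with $b=\beta_k$, gives
$$-\ell\ \ge\ n_k\max(0,-a_k)+N\delta\max(0,\,a_k+\epsilon\|\beta_k\|).$$
On a set $\{\ell\ge c\}$, therefore, each $a_k$ is bounded below and each $a_k+\epsilon\|\beta_k\|$ is bounded above. These sets are compact, so the maximum is attained.

The map $v\mapsto\log(1+\sum_je^{v_j})$ is strictly convex on $\mathbb R^K$. Two distinct parameter values give distinct vectors $(\alpha_j+\beta_j^Tx)_j$ for all $x$ outside some hyperplane, and by (3) no hyperplane has full $F$-mass. Hence (A1) is strictly concave. ∎

**Proof of Theorem 2.** Let $N\ge2n/\delta$.

*Step 1: an exact identity.* Setting the derivatives of (A1) to zero gives, for every $k$,
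$$\int\hat\pi_k\,d\nu=\frac{n_k}N,\qquad\int x\,\hat\pi_k\,d\nu=\frac{n_k}N\,\bar x_k. \tag{A2}$$
Let $dG=\hat\pi_0\,d\nu$. Summing the first equation over $k$ shows that $\nu-G$, like $\nu-F$, is a nonnegative measure of mass $n/N$. In particular, $G$ is a probability distribution.

Now fix $k$, and write $u=x-\bar x_k$ and $t=\hat\beta_k^Tu$. By (A2), $\int u\,\hat\pi_k\,d\nu=0$. Since $\hat\pi_k$ is a positive constant times $e^t\hat\pi_0$, this says
$$\int u\,e^t\,dG=0. \tag{A3}$$

*Step 2: the slope is bounded.* Let $H=\{x:t\ge\epsilon\|\hat\beta_k\|\}$. By (3),
$$G(H)\ge\nu(H)-n/N\ge F(H)-n/N\ge\delta/2.$$
The inequality $1-t\le e^{-t}$ gives $e^t\le1+te^t$, and (A3) gives $\int te^t\,dG=0$. Hence
$$\frac\delta2\,e^{\epsilon\|\hat\beta_k\|}\le\int e^t\,dG\le1, \tag{A4}$$
so $\|\hat\beta_k\|\le B$.

*Step 3: replace $G$ by $F$.* By Step 2, $\|ue^t\|\le e^{(B+1)\|u\|}$. Since $n/N\le1$, it follows that $\int\|ue^t\|^2d\nu\le C_k$. By (A3),
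$$\int ue^t\,dF=\int ue^t\,d(\nu-G)-\int ue^t\,d(\nu-F). \tag{A5}$$
Both measures on the right are at most $\nu$ and have mass $n/N$. By the Cauchy–Schwarz inequality, each of the two integrals has norm at most $\sqrt{C_kn/N}$. Finally, $\int e^t\,dF\ge F(H)>\delta$, so
$$\|m(\hat\beta_k)-\bar x_k\|=\frac{\big\|\int ue^t\,dF\big\|}{\int e^t\,dF}\le\frac2\delta\sqrt{\frac{C_kn}N}.$$
This is (4), and the limit follows. ∎

**Proof of Corollary 1.** (a) The first equation of (A2) reads $e^{\hat\alpha_k+\hat\beta_k^T\bar x_k}\int e^t\,dG=n_k/N$. By (A4), the integral lies in $[\delta/2,1]$.

(b) Part (a) and the slope bound give
$$1-\hat\pi_0(x)\le\sum_je^{\hat\alpha_j+\hat\beta_j^Tx}\le\frac2{N\delta}\sum_jn_je^{B\|x-\bar x_j\|}.$$
Since $d(\nu-G)=(1-\hat\pi_0)\,d\nu$ and $\|ue^t\|\le e^{(B+1)\|u\|}$, the tail condition shows that the first integral on the right of (A5) is $O(1/N)$. The second is $1/N$ times a sum of $n$ bounded terms. Dividing by $\int e^t\,dF>\delta$ proves the claim.

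(c) By (1), $m$ is the gradient of the smooth function $b\mapsto\log\int e^{b^Tx}dF$. The Hessian of this function is the covariance matrix of the tilted distribution, which is positive definite because no hyperplane has full $F$-mass. Thus $m$ is continuous and injective. The slopes $\hat\beta_k$ are bounded as $N\to\infty$, and by Theorem 2 each of their limit points solves $m(b)=\bar x_k$. So this equation has exactly one solution, and $\hat\beta_k$ converges to it. ∎
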